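\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,adjustbox}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Hz}{\mathsf H_0}
\newcommand{\nad}{n_{\mathrm{ad}}}
\newcommand{\nna}{n_{\mathrm{na}}}
\newcommand{\rF}{\mathrm F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
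\newtheorem{definition}[theorem]{Definition}

\title{Tight bounds for tomography with restricted measurements:\\ one layer of two-qubit gates is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a state of $q$ qubits to trace distance $\eps$ with single-copy measurements takes $\Theta(8^q/\eps^2)$ samples, while measuring the qubits separately takes roughly $10^q/\eps^2$. We determine how much quantum processing it takes to close this exponential gap. One layer of two-qubit gates is enough: Bell measurements on a random matching of the qubits, in random local bases, achieve the optimal single-copy sample complexity, with a small constant and no ancillas. More generally, for every $g$ we determine up to a constant factor the sample complexity of tomography with at most $g$ two-qubit gates per copy, allowing ancillas, feed-forward and adaptivity. The optimal rate is attainable if and only if $g\ge q/2-O(\sqrt q)$. For qubits on a line without ancillas, in contrast, we show that depth $\Omega(\log q)$ is necessary, which matches the known upper bound.

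The lower bounds come from a general theorem. For every set of measurements that is closed under Pauli conjugation and contains the Pauli bases, the sample complexity of tomography is $\Theta(V/\eps^2)$, where $V$ is the value of an explicit convex program, and adaptivity saves at most a constant factor. We also treat arbitrary sets of measurements. Adaptivity then still saves at most a universal constant factor as $\eps\to0$, but at constant accuracy it can save a factor proportional to the dimension.
\end{abstract}

\section{Introduction}

\subsection{Tomography with limited measurements}

In quantum state tomography, a learner receives copies of an unknown $d$-dimensional state $\rho$ and must estimate it to within $\eps$ in trace distance. With a joint measurement of all the copies, $\Theta(d^2/\eps^2)$ samples are necessary and sufficient~\cite{OW16,HHJ17}. If the copies are measured one at a time, the answer is $\Theta(d^3/\eps^2)$~\cite{KRT17,HHJ17,GKKT20}, even when each measurement may depend on earlier outcomes~\cite{CHL23}.

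A real device offers only some of the single-copy measurements. Lowe and Nayak~\cite{LN22} therefore studied learners who choose adaptively from a fixed set, such as the measurements that have small circuits. For sets of size $\exp(O(d))$ they proved a lower bound of $\Omega(d^3/\eps^2)$. This bound is attained if the set includes all Clifford measurements, but poorer sets can be far worse. For $q$ qubits, where $d^3=8^q$, Pauli basis measurements use $O(10^q/\eps^2)$ samples~\cite{Yu20}. Acharya, Dharmavarapu, Liu and Yu showed that no product of single-qubit measurements improves on this by more than a factor of $O(\sqrt q)$~\cite{ADLY25a,ADLY25b}.

This leaves two questions. The first is how simple a circuit can be and still achieve the rate $8^q$. Two-qubit gates are usually the expensive operations, so we would like to know how many are needed, and in how many layers. The second is what the sample complexity is for a \emph{given} set of measurements, and whether adaptivity reduces it. We answer the first question, and we answer the second for all sets with a mild symmetry and, at high accuracy, for all sets.

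\subsection{Summary of results}

Consider the following measurement. Pair up the qubits at random, leaving one or two unpaired. Apply a random Clifford gate to each single qubit, measure each pair in the Bell basis, and measure the unpaired qubits in the standard basis. We show that linear inversion from $n$ such measurements gives
\[
\E\norm{\hat\rho-\rho}_1^2\le 5d^3/n
\]
for every state (Theorem~\ref{thm:layer}). Thus one layer of fewer than $q/2$ CNOT gates does as well, up to a constant factor, as any adaptive single-copy strategy. A fixed list of $O(d\log d)$ such bases suffices.

We then find the whole trade-off between gates and samples. With at most $g\le q/2$ two-qubit gates per copy, the sample complexity is $\Theta(\Lambda(q,g)/\eps^2)$, where
\begin{equation}\label{eq:Lambda}
\Lambda(q,g)\coloneqq\max_{1\le t\le3}\ \frac{(1+3t)^{2q}}{(1+t^2)^{q-2g}\,(1+3t^4)^{g}}
\end{equation}
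(Theorem~\ref{thm:gates}). This quantity equals $10^q$ at $g=0$, about $8.37^q$ at $g=q/4$, and $8^q$ at $g=q/2$. The lower bound allows arbitrary gates, unlimited depth, ancillas, intermediate measurements with feed-forward, and adaptivity between copies. The upper bound uses one layer of Bell measurements and none of these resources. In particular, $q/2-O(\sqrt q)$ gates are necessary and sufficient for the optimal rate. Long-range pairing is essential: on a graph of bounded degree, ancilla-free circuits of any constant depth lose an exponential factor (Theorem~\ref{thm:depth}).

These bounds are instances of a characterization. A measurement $M=(M_y)_y$ defines the linear map $F_M(X)=\sum_yM_y\Tr(M_yX)/\Tr(M_y)$ on traceless Hermitian matrices. For a set $\cM$ of measurements, let $V(\cM)$ be the least value of $\Tr F^{-1}$ over averages $F$ of these maps. Suppose that $\cM$ is invariant under an irreducible group, for example the Pauli group. Then both the adaptive and the nonadaptive sample complexity are $\Theta(V(\cM)/\eps^2)$, with universal constants (Theorem~\ref{thm:main}). This holds for all $\eps\le c/\sqrt{\log d}$, and for all $\eps\le c$ if $\cM$ contains the Pauli bases. The number of measurements in $\cM$ is unrestricted. Finally, Section~\ref{sec:general} removes the symmetry assumption in the limit $\eps\to0$, and shows that it cannot be removed at constant accuracy.

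All these results concern worst-case tomography with no promise on the rank. Table~\ref{tab:summary} compares them with earlier bounds.

\begin{table}[t]
\centering
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{l|c|c|c}
Allowed measurements & Earlier upper bound & Earlier lower bound & This work\\ \hline
No two-qubit gates & $O(10^q)$~\cite{Yu20} & $\Omega(10^q/\sqrt q)$~\cite{ADLY25b} & $\Theta(10^q)$\\
At most $g\le q/2$ gates & $O(76^g\,10^{q-2g})$ & $\Omega(8^q)$~\cite{CHL23} & $\Theta(\Lambda(q,g))$\\
One layer of gates & $O(8.72^q)$ & $\Omega(8^q)$~\cite{CHL23} & $\Theta(8^q)$\\
Depth $D$ on a line & $O(8^q)$ at $D=O(\log q)$~\cite{CK25} & $\Omega(8^q)$~\cite{CHL23} & $O(8^q)$ needs $D=\Omega(\log q)$\\
Any invariant set $\cM$ & & $\Omega(d^4/\sup_M\Tr F_M)$~\cite{ADLY25a} & $\Theta(V(\cM))$
\end{tabular}
\end{adjustbox}
\caption{Sample complexity of single-copy tomography, multiplied by $\eps^2$. The uncited upper bounds come from random two-qubit Clifford measurements on fixed pairs. The earlier lower bound in the first row is for product measurements.}\label{tab:summary}
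\end{table}

\paragraph{Related work.}
The closest upper bound is due to Cho and Kim~\cite{CK25}, who achieve $O(d^3/\eps^2)$ with Clifford circuits of depth $O(\log q)$. They also treat low rank, and later work reduces the number of settings at that depth~\cite{COK26}. Ippoliti~\cite{Ipp24} used Bell measurements in random local bases for classical shadows. Hearth, Flynn, Chandran and Laumann~\cite{HFCL24} used gates on random pairs to estimate few-body observables. What is new here is that a random matching is as informative as a $2$-design, up to a constant factor, in \emph{every} direction.

The closest lower bounds are those of Refs.~\cite{ADLY25a,ADLY25b}. They use the map $F_M$ together with random sign perturbations of the maximally mixed state, and we follow that approach. The treatment of adaptivity by Assouad's method goes back to classical work such as Ref.~\cite{ACD13}. Our addition is to take the directions and sizes of the perturbations from the optimal experimental design, which makes the bound tight for every invariant set. The role of $\Tr F^{-1}$ in linear inversion is known from Scott~\cite{Sco06}, and the optimality condition we use is a case of Kiefer's equivalence theorem~\cite{Kie74}.

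Variational characterizations are known for other tasks, namely estimating Pauli observables~\cite{CGY24} and high-precision shadow tomography~\cite{CGZ26}. The complementary resource, the number of copies measured jointly, is treated in Refs.~\cite{KLMR26,NZ26}.

\subsection{Overview of techniques}

A stabilizer basis measurement reveals the values of $d$ commuting Pauli operators. If a random basis reveals $P$ with probability $p_P$, then about $\eps^{-2}\sum_P1/p_P$ samples suffice. After random single-qubit gates and a random permutation of the qubits, $p_P$ depends only on the weight of $P$. Most Pauli operators have weight near $3q/4$, whereas a product basis mostly reveals operators of weight near $q/2$. This mismatch is the source of the rate $10^q$. A Bell measurement reveals one operator of weight zero and three of weight two, so its average weight per qubit is exactly $3/4$. For a matching, the distribution of the weight has the right mean and is \emph{wider} than necessary. That is enough to give $p_P=\Omega(1/d)$ for every $P$.

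For the general lower bound, let $F$ minimize $\Tr F^{-1}$. We perturb the maximally mixed state along the eigenvectors of $F$, with random signs and with variances essentially proportional to the inverse eigenvalues. Optimality of $F$ says that no allowed measurement reveals much about a typical sign. Symmetry implies that the perturbation has a nearly flat spectrum. It therefore gives a valid state, and an estimate in trace distance determines most of the signs.

To apply this to circuits, we bound the weights of the Pauli operators that a single measurement vector can reveal. We prove that among vectors made with $g$ gates, $g$ disjoint Bell pairs maximize the relevant generating function of the weight.

\section{Preliminaries}

\subsection{Mathematical background}

The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line.

\paragraph{Operators.}
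We write $\norm{\cdot}_1$, $\norm{\cdot}_\rF$ and $\norm{\cdot}$ for the trace, Frobenius and spectral norms. The trace distance is $\norm{\rho-\sigma}_1$. Let $\Hz$ be the real space of traceless Hermitian $d\times d$ matrices, where $d\ge2$, with inner product $\ip XY=\Tr(XY)$.

\paragraph{Pauli operators.}
For $d=2^q$, the letter $P$ ranges over $\{I,X,Y,Z\}^{\otimes q}$. Its weight $|P|$ is the number of factors other than $I$. A pure state $\psi$ defines the probability distribution $\nu_\psi(P)\coloneqq2^{-q}\Tr(P\psi)^2$. The reduced states of $\psi$ on a set $B$ of qubits and on its complement have the same purity. Expanding the latter in the Pauli basis gives
\begin{equation}\label{eq:purity}
\nu_\psi(P\text{ acts as the identity on }B)=2^{-|B|}\Tr(\psi_B^2).
\end{equation}

\paragraph{Matrix inequalities.}
We use three known results.

\begin{fact}[\cite{Tro15,BBH23}]\label{fact:norm}
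Let $A_k$ be pairwise orthogonal Hermitian $d\times d$ matrices with $\sum_kA_k^2=I$, and let $z_k$ be independent uniform signs. Then
\[
\E\Big\lVert\sum_kz_kA_k\Big\rVert\le C\min\Big\{\sqrt{\ln 2d},\ 1+(\ln d)^{3/2}\max_k\norm{A_k}_\rF\Big\}.
\]
\end{fact}

The first bound is the matrix Khintchine inequality. The second is the bound $C(\sigma+(\ln d)^{3/2}v)$ of Ref.~\cite{BBH23} for Gaussian series. There $\sigma^2=\norm{\sum_kA_k^2}$, and $v^2$ is the norm of the covariance matrix of the entries, which is $\max_k\norm{A_k}_\rF^2$ by orthogonality. By Jensen's inequality, passing from Gaussians to signs costs a factor of at most $\sqrt{\pi/2}$.

\begin{fact}[Noncommutative Khintchine inequality~\cite{LP91}]\label{fact:nck}
Let $x_k$ be matrices and $g_k$ independent standard Gaussians. There is a decomposition $x_k=a_k+b_k$ such that
\[
\Tr\Big(\sum_ka_k^\dag a_k\Big)^{1/2}+\Tr\Big(\sum_kb_kb_k^\dag\Big)^{1/2}\le C\,\E\Big\lVert\sum_kg_kx_k\Big\rVert_1 .
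\]
\end{fact}

\begin{fact}[\cite{And79}]\label{fact:ando}
The map $(A,B)\mapsto A^{-1}\otimes B^{-1}$ is jointly convex on positive definite matrices. Hence so is $(A,B)\mapsto\Tr(K^\dag A^{-1}KB^{-1})$, for every fixed $K$.
\end{fact}

\subsection{Single-copy measurements}

A measurement is a finite family $M=(M_y)_y$ of nonzero positive semidefinite matrices that sum to $I$. Fix a set $\cM$ of measurements, which may be infinite. A learner measures each of $n$ copies of $\rho$ with an element of $\cM$ and outputs a Hermitian matrix $\hat\rho$. It must achieve $\norm{\hat\rho-\rho}_1\le\eps$ with probability at least $2/3$ for every state $\rho$. (Replacing $\hat\rho$ by a nearest state at most doubles the error.)

The choices of a \emph{nonadaptive} learner depend only on a random seed. Those of an \emph{adaptive} learner may also depend on earlier outcomes. We write $\nna(\cM,\eps)$ and $\nad(\cM,\eps)$ for the least sufficient $n$ in the two cases. The \emph{transcript} consists of the seed and the outcomes. We always assume that the measurement operators in $\cM$ span the Hermitian matrices.

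\begin{definition}
The \emph{frame operator} of a measurement $M$ is the positive semidefinite map on $\Hz$ given by
\[
F_M(X)\coloneqq\sum_y\frac{\Tr(M_yX)}{\Tr M_y}\,M_y .
\]
The frame operator of a random measurement is $\E F_M$. Let $\cK$ be the closed convex hull of $\{F_M:M\in\cM\}$, and define
\[
V(\cM)\coloneqq\min_{F\in\cK}\Tr F^{-1},\qquad\gamma(\cM)\coloneqq\max_{F\in\cK}\lambda_{\min}(F),
\]
where $\Tr F^{-1}=\infty$ if $F$ is singular.
\end{definition}

We have $\Tr F_M=\sum_y\Tr(M_y^2)/\Tr(M_y)-1\le d-1$. So $\cK$ is compact, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:d3}
V(\cM)\ge(d^2-1)^2/(d-1)\ge d^3 .
\end{equation}

We call $\cM$ \emph{invariant} if there is a closed group $G$ of unitaries, acting irreducibly on $\mathbb C^d$, such that $(UM_yU^\dag)_y\in\cM$ for all $M\in\cM$ and $U\in G$. A random measurement is invariant if its distribution is unchanged by these conjugations, up to relabelling of outcomes. Every circuit model in which single-qubit gates are free gives an invariant set, with $G$ the Pauli group.

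\section{Sample complexity for invariant sets of measurements}

\subsection{A nonadaptive algorithm}

The upper bound is achieved by linear inversion. Symmetry makes the usual bound on its error independent of the state.

\begin{proposition}\label{prop:upper}
Consider an invariant random measurement with invertible frame operator $F$. From $n$ independent uses of it we can compute $\hat\rho$ with $\E\norm{\hat\rho-\rho}_1^2\le\Tr(F^{-1})/n$ for every state $\rho$.
\end{proposition}

\begin{proof}
On observing the operator $M_y$, record $T_y\coloneqq F^{-1}(M_y/\Tr M_y-I/d)$. Its expectation is $\rho-I/d$. Its second moment is $\E\norm{T_y}_\rF^2=\Tr(\rho R)$, where $R=\E_M\sum_y\norm{T_y}_\rF^2M_y$. By invariance, $F$ commutes with conjugation by $G$, and so $R$ commutes with $G$. By Schur's lemma $R$ is a scalar, and we may evaluate the second moment at $\rho=I/d$. Let $(E_k)$ be an orthonormal eigenbasis of $F$, with eigenvalues $\lambda_k$. Then
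\[
\E\norm{T_y}_\rF^2=\frac1d\sum_k\lambda_k^{-2}\,\E_M\sum_y\frac{\Tr(M_yE_k)^2}{\Tr M_y}=\frac1d\sum_k\lambda_k^{-1}.
\]
Let $\hat\rho$ be $I/d$ plus the average of the $n$ records, and use $\norm X_1^2\le d\norm X_\rF^2$.
\end{proof}

\subsection{Construction of a hard ensemble}

Fix an invariant set $\cM$. Abbreviate $V=V(\cM)$ and $\gamma=\gamma(\cM)$, and put
\[
\kappa\coloneqq\min\Big\{\sqrt{\ln2d},\ 1+\sqrt{d(\ln d)^3/(\gamma V)}\Big\}.
\]
The next lemma supplies the directions and sizes of the perturbations.

\begin{lemma}\label{lem:weights}
There are an orthonormal basis $(E_k)$ of $\Hz$ and a probability vector $(w_k)$ such that
\begin{enumerate}
\item $d\sum_kw_kE_k^2=I$;
\item $\sum_kw_k^2\ip{E_k}{F_ME_k}\le4/V$ for every $M\in\cM$;
\item $w_k\le2/(\gamma V)$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Tr F^{-1}$ is strictly convex on positive definite maps, so it has a unique minimizer $F$ in $\cK$. By uniqueness, $F$ commutes with conjugation by $G$. Let $(E_k)$ be an orthonormal eigenbasis of $F$, with eigenvalues $\lambda_k$. Set
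\[
V'\coloneqq\sum_k\frac1{\lambda_k+\gamma},\qquad w_k\coloneqq\frac1{(\lambda_k+\gamma)V'} .
\]
Some $F_0\in\cK$ satisfies $F_0\succeq\gamma$. Since $(F+F_0)/2\in\cK$, we get $V'\ge\Tr(F+F_0)^{-1}\ge V/2$. This proves the third claim.

The sum of $E_k^2$ over an orthonormal basis of an eigenspace of $F$ does not depend on the basis. Conjugation by $G$ preserves each eigenspace, so $\sum_kw_kE_k^2$ commutes with $G$. It is thus a scalar, and its trace is one. This proves the first claim.

For $M\in\cM$, the derivative of $\Tr((1-s)F+sF_M)^{-1}$ at $s=0$ is nonnegative. This says that $\Tr(F^{-2}F_M)\le V$. As $w_k\le2/(\lambda_kV)$, the second claim follows.
\end{proof}

For sign vectors $z,z'\in\{\pm1\}^{d^2-1}$, define
\[
X_z\coloneqq\sum_kz_k\sqrt{dw_k}\,E_k,\qquad h(z,z')\coloneqq\sum_{k:\,z_k\ne z_k'}w_k .
\]
We show that for most sign vectors, the trace norm controls the weighted Hamming distance $h$.

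\begin{lemma}\label{lem:good}
There is a set $\cZ$, containing at least a $0.98$ fraction of the sign vectors, such that all $z,z'\in\cZ$ satisfy
\[
\norm{X_z}\le C\kappa\qquad\text{and}\qquad h(z,z')\le5\big(\norm{X_z-X_{z'}}_1/d\big)^{2/3}.
\]
\end{lemma}

\begin{proof}
Put $A_k=\sqrt{dw_k}E_k$, and let $z$ be uniformly random. Fact~\ref{fact:norm} and Lemma~\ref{lem:weights} give $\E\norm{X_z}\le C\kappa$. Expanding the fourth power and using $\Tr(ABAB)\le\Tr(A^2B^2)$ gives
\[
\E\Tr X_z^4\le3\Tr\Big(\sum_kA_k^2\Big)^2=3d .
\]
Let $\cZ$ be the set on which $\norm{X_z}$ and $\Tr X_z^4$ are at most $100$ times these bounds. By Markov's inequality it has the stated size.

For $z,z'\in\cZ$, the matrix $\Delta=X_z-X_{z'}$ satisfies $\Tr\Delta^4\le16\cdot300d$. By H\"older's inequality,
\[
4h(z,z')=\frac{\Tr\Delta^2}d\le\Big(\frac{\norm\Delta_1}d\Big)^{2/3}\Big(\frac{\Tr\Delta^4}d\Big)^{1/3}\le17\Big(\frac{\norm\Delta_1}d\Big)^{2/3}.\qedhere
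\]
\end{proof}

\subsection{Sample complexity for adaptive measurements}

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that for every invariant set $\cM$ and every $0<\eps\le c/\kappa$,
\[
c\,V(\cM)/\eps^2\le\nad(\cM,\eps)\le\nna(\cM,\eps)\le\lceil6V(\cM)/\eps^2\rceil .
\]
\end{theorem}

\begin{proof}
For the upper bound, take a random measurement from $\cM$ with $\Tr F^{-1}\le2V$, and conjugate it by a Haar-random element of $G$. By convexity this does not increase $\Tr F^{-1}$. Now apply Proposition~\ref{prop:upper} and Markov's inequality.

For the lower bound, put $\delta=2000\eps$. For $z\in\cZ$ define $\rho_z\coloneqq(I+\delta X_z)/d$. If $c$ is small enough, Lemma~\ref{lem:good} gives $\rho_z\succeq I/(2d)$. For $z\notin\cZ$, put $\rho_z\coloneqq I/d$. Run a successful adaptive learner on $n$ copies of $\rho_z$, with $z$ uniformly random. Let $\hat z\in\cZ$ minimize $\norm{\rho_{\hat z}-\hat\rho}_1$.

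If $z\in\cZ$ and the learner succeeds, then $\norm{X_{\hat z}-X_z}_1/d\le2\eps/\delta=10^{-3}$, and so $h(z,\hat z)\le0.05$. Therefore
\begin{equation}\label{eq:hup}
\E h(z,\hat z)\le0.05+\tfrac13+0.02<0.41 .
\end{equation}

Let $Q_z$ be the law of the transcript on input $\rho_z$, and let $z^k$ be $z$ with its $k$th sign flipped. Suppose that $z,z^k\in\cZ$. For any measurement $M$, the $\chi^2$-divergence between the outcome distributions of $\rho_z$ and $\rho_{z^k}$ is
\[
\sum_y\frac{\Tr(M_y(\rho_z-\rho_{z^k}))^2}{\Tr(M_y\rho_{z^k})}\le\frac{4\delta^2w_k}d\sum_y\frac{2d\,\Tr(M_yE_k)^2}{\Tr M_y}=8\delta^2w_k\ip{E_k}{F_ME_k}.
\]
The KL-divergence, in nats, is at most the $\chi^2$-divergence. Write $M^{(i)}$ for the $i$th measurement that the learner chooses. The chain rule gives
\[
\mathrm D_{\mathrm{KL}}(Q_z\,\|\,Q_{z^k})\le8\delta^2w_k\sum_{i=1}^n\E_{Q_z}\ip{E_k}{F_{M^{(i)}}E_k}.
\]
The expectation is taken under the same law $Q_z$ for every $k$. We may therefore sum over $k$ inside it and apply Lemma~\ref{lem:weights}. For every $z\in\cZ$ this yields
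\[
\sum_{k:\,z^k\in\cZ}w_k\,\mathrm D_{\mathrm{KL}}(Q_z\,\|\,Q_{z^k})\le32\delta^2n/V .
\]
For each $k$, the probability that $z$ or $z^k$ lies outside $\cZ$ is at most $0.04$. By the Pinsker and Jensen inequalities, the total variation distances satisfy
\[
\E_z\sum_kw_k\,\mathrm{TV}(Q_z,Q_{z^k})\le0.04+4\delta\sqrt{n/V}.
\]
Pairing $z$ with $z^k$ shows that $\Pr[\hat z_k\ne z_k]\ge\frac12\big(1-\E_z\mathrm{TV}(Q_z,Q_{z^k})\big)$. If $n\le V/(1600\delta^2)$, it follows that $\E h(z,\hat z)\ge0.43$. This contradicts Eq.~\eqref{eq:hup}.
\end{proof}

\begin{corollary}\label{cor:pauli}
There is a universal constant $\eps_0>0$ with the following property. If $\cM$ is an invariant set of measurements on $q$ qubits that contains the $3^q$ Pauli bases, then $\nad(\cM,\eps)$ and $\nna(\cM,\eps)$ are $\Theta(V(\cM)/\eps^2)$ for all $\eps\le\eps_0$.
\end{corollary}

\begin{proof}
The frame operator of a uniformly random Pauli basis has eigenvalues $3^{-|P|}$, so $\gamma\ge3^{-q}$. By Eq.~\eqref{eq:d3}, $d(\ln d)^3/(\gamma V)\le q^3(3/4)^q$. Hence $\kappa=O(1)$.
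\end{proof}

For example, the set of all measurements with at most $\ell$ outcomes has $\Tr F_M\le\min\{\ell,d\}-1$, and its optimal frame operator is a scalar, so that $\kappa=O(1)$. Theorem~\ref{thm:main} thus recovers the known adaptive lower bound $\Omega(d^4/(\min\{\ell,d\}\eps^2))$~\cite{CHL23,ADLY25a}.

\section{Tomography with few two-qubit gates}

\subsection{One layer of gates suffices}

\begin{definition}
For $0\le g\le q/2$, the \emph{matching measurement with $g$ pairs} is the following random measurement. Choose $g$ disjoint pairs of qubits uniformly at random. Apply an independent, uniformly random single-qubit Clifford gate to every qubit. Measure each pair in the Bell basis and the other $u=q-2g$ qubits in the standard basis.
\end{definition}

Apart from single-qubit operations, its circuit is one layer of $g$ CNOT gates. Each basis is the joint eigenbasis of a set of $d$ commuting Pauli operators, which we say it \emph{reveals}. Its frame operator fixes the revealed Pauli operators and annihilates the others.

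Let $A_w$ be the number of revealed operators of weight $w$, and let $B_w$ be the number of all Pauli operators of weight $w$. Their generating functions are
\begin{equation}\label{eq:AB}
A(z)=(1+z)^{q-2g}(1+3z^2)^g,\qquad B(z)=(1+3z)^q .
\end{equation}
All operators of the same weight are equally likely to be revealed. The matching measurement is therefore invariant under the Pauli group, and its frame operator is diagonal in the Pauli basis, with eigenvalues
\begin{equation}\label{eq:pP}
p_P=\Pr[P\text{ is revealed}]=A_{|P|}/B_{|P|}.
\end{equation}

\begin{lemma}\label{lem:cover}
If $g=\lfloor(q-1)/2\rfloor$, then $p_P\ge1/(5d)$ for every $P$.
\end{lemma}

\begin{proof}
Here $u\in\{1,2\}$. Put $a_w=A_w/2^q$ and $b_w=B_w/4^q$. We must show that $b_w\le5a_w$. Let $Y$ and $Y'$ be independent, each with the mass function $\pi$ of $\Bin(g,3/4)$. Then $a$ is the law of $2Y+\Bin(u,1/2)$, and $b$ is the law of $Y+Y'+\Bin(u,3/4)$, where all summands are independent.

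Let $s$ and $j$ be integers with $|s-2j|\le1$. For every integer $i$, the number $j$ lies between $i$ and $s-i$. Since $\pi$ is unimodal, $\min\{\pi(i),\pi(s-i)\}\le\pi(j)$. Hence
\[
\Pr[Y+Y'=s]=\sum_i\pi(i)\pi(s-i)\le\pi(j)\sum_i\big(\pi(i)+\pi(s-i)\big)=2\pi(j).
\]
Let $j=\lfloor w/2\rfloor$. If $u=1$, or if $u=2$ and $w$ is odd, then $a_w=\pi(j)/2$, and the bound above gives $b_w\le2\pi(j)$. If $u=2$ and $w=2j$, then $a_w=(\pi(j)+\pi(j-1))/4$, while
\[
b_w\le\big(\tfrac1{16}+\tfrac6{16}\big)\cdot2\pi(j)+\tfrac9{16}\cdot2\pi(j-1)\le\tfrac92a_w .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:layer}
From $n$ matching measurements with $\lfloor(q-1)/2\rfloor$ pairs we can compute $\hat\rho$ with $\E\norm{\hat\rho-\rho}_1^2\le5d^3/n$ for every state $\rho$. In particular, $\lceil15d^3/\eps^2\rceil$ samples suffice for tomography. The same holds, with the constants doubled, if the bases are drawn from a suitable fixed list of $60qd$ such bases.
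\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cover}, $\Tr F^{-1}\le5d^3$, and Proposition~\ref{prop:upper} applies.

For the last claim, draw $m=60qd$ bases independently. By the Chernoff bound, a given $P$ is revealed by fewer than $m/(10d)$ of them with probability at most $e^{-m/(40d)}<4^{-q}$. So some list reveals every $P$ at least $m/(10d)$ times. Pauli conjugation only permutes the outcomes of each basis. Proposition~\ref{prop:upper} therefore applies to a uniformly random member of the list.
\end{proof}

For comparison, at least $d+1$ bases of any kind are needed to determine a state, and Pauli basis tomography uses $3^q$.

The advantage over product measurements survives considerable noise. Suppose each CNOT is preceded by two-qubit depolarizing noise of known strength $\eta$. Each pair then multiplies an eigenvalue of the frame operator by $1$ or by $(1-\eta)^2$. So $O((8/(1-\eta))^q/\eps^2)$ samples suffice, which is exponentially fewer than $10^q/\eps^2$ for any $\eta<1/5$.

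\subsection{Sample complexity for a given number of gates}

Let $\cM_g$ be the set of measurements implemented by circuits of the following kind. The circuit may use ancilla qubits in the state $\ket0$, single-qubit gates and single-qubit measurements, all without limit. Each operation may depend on earlier outcomes. Every run uses at most $g$ two-qubit gates, which are otherwise arbitrary. This set satisfies the hypotheses of Corollary~\ref{cor:pauli}, so it remains to compute $V(\cM_g)$. We begin with a general lower bound on $V$.

\begin{lemma}\label{lem:dual}
Suppose that every measurement operator in $\cM$ is a nonnegative combination of pure states from a set $\Psi$. Then for all positive numbers $(\omega_P)_P$,
\[
1+V(\cM)\ge\frac{\big(\sum_P\sqrt{\omega_P}\big)^2}{\sup_{\psi\in\Psi}\sum_P\omega_P\Tr(P\psi)^2}.
\]
\end{lemma}

\begin{proof}
For $F\in\cK$, put $p_P=\ip P{FP}/d$ when $P\ne I$, and put $p_I=1$. Suppose first that $F=F_M$, with $M_y=\sum_jc_{yj}\psi_{yj}$. The coefficients $c_{yj}$ sum to $d$, and the Cauchy--Schwarz inequality gives $p_P\le\sum_{y,j}(c_{yj}/d)\Tr(P\psi_{yj})^2$. So $\sum_P\omega_Pp_P$ is at most the supremum in the statement. By linearity and continuity, the same is true for all $F\in\cK$. Finally,
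\[
1+\Tr F^{-1}\ge\sum_P\frac1{p_P}\ge\frac{\big(\sum_P\sqrt{\omega_P}\big)^2}{\sum_P\omega_Pp_P}.\qedhere
\]
\end{proof}

The next lemma shows that disjoint Bell pairs are the best use of $g$ gates.

\begin{lemma}\label{lem:enum}
Let $g\le q/2$. Every measurement operator in $\cM_g$ is a nonnegative combination of pure states $\psi$ that satisfy, for all $z\ge1$,
\[
\sum_Pz^{|P|}\Tr(P\psi)^2\le(1+z)^{q-2g}(1+3z^2)^g .
\]
\end{lemma}

\begin{proof}
Refine the measurement so that every qubit is measured at the end and every outcome is recorded. Fix a complete record. The two-qubit gates used on that run form a graph with at most $g$ edges. The associated measurement operator is a multiple of a pure state $\psi$ that factorizes over the connected components of this graph. A component with $k$ input qubits has at least $k-1$ edges.

Put $r=(1+3z^2)/(1+z)^2\ge1$. The claimed bound equals $(1+z)^qr^g$, and the sum over $P$ is multiplicative under tensor products. It is therefore enough to prove the bound $(1+z)^kr^{k-1}$ for an arbitrary pure state $\phi$ of $k\ge1$ qubits. For $k=1$ the sum is exactly $1+z$.

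For $k\ge2$, draw $P$ from $\nu_\phi$, and let $x_i$ be the indicator that its $i$th factor is not $I$. By Eq.~\eqref{eq:purity}, $\Pr[x_i=0]\ge1/4$. Moreover $z^{|P|}\le z^{k-2}(z^{2x_1}+z^{2x_2})/2$. Hence
\[
\sum_Pz^{|P|}\Tr(P\phi)^2=2^k\,\E z^{|P|}\le(2z)^{k-2}(1+3z^2).
\]
The inequality $2z\le(1+z)r$ is equivalent to $(z-1)^2\ge0$. Together with $1+3z^2=(1+z)^2r$, it gives the required bound.
\end{proof}

The matching measurement attains the resulting bound on $V$ up to a constant factor. We defer this calculation to Appendix~\ref{app:sum}.

\begin{lemma}\label{lem:sum}
For every $0\le g\le q/2$ there is a $g'\le g$ such that the matching measurement with $g'$ pairs has $\Tr F^{-1}\le C\Lambda(q,g)$.
\end{lemma}

\begin{theorem}\label{thm:gates}
Let $0\le g\le q/2$ and $\eps\le\eps_0$. Then $\nad(\cM_g,\eps)$ and $\nna(\cM_g,\eps)$ are $\Theta(\Lambda(q,g)/\eps^2)$, with $\Lambda$ as in Eq.~\eqref{eq:Lambda}. The upper bound is achieved with one layer of CNOT gates and no ancillas. Moreover, $\Lambda(q,0)=10^q$ and
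\[
\Lambda(q,g)=8^q\exp\big(\Theta\big((q-2g)^2/q\big)\big).
\]
Thus $O(8^q/\eps^2)$ samples suffice if and only if $g\ge q/2-O(\sqrt q)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:dual} with $\omega_P=t^{2|P|}$, and bound the denominator by Lemma~\ref{lem:enum} with $z=t^2$. This gives $1+V(\cM_g)\ge\Lambda(q,g)$, and the lower bound follows from Corollary~\ref{cor:pauli}. The upper bound follows from Lemma~\ref{lem:sum} and Proposition~\ref{prop:upper}.

To estimate $\Lambda$, put $u=q-2g$ and write
\begin{equation}\label{eq:f}
\Lambda(q,g)=\max_{1\le t\le3}f_1(t)^uf_2(t)^g,\qquad f_1(t)=\frac{(1+3t)^2}{1+t^2},\quad f_2(t)=\frac{(1+3t)^4}{1+3t^4}.
\end{equation}
The maximum of $f_1$ is $f_1(3)=10$. Now let $s=\ln t\in[0,\ln3]$. At $s=0$, the function $\ln f_1$ has value $\ln8$ and slope $1/2$. Its second derivative, $6t/(1+3t)^2-4t^2/(1+t^2)^2$, is negative on the whole interval. By H\"older's inequality $f_2\le64$, with equality only at $s=0$, where the second derivative of $\ln f_2$ is $-9/4$. So, uniformly on the interval,
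\[
\ln f_1=\ln8+s/2-\Theta(s^2),\qquad\ln f_2=\ln64-\Theta(s^2).
\]
It follows that $\ln(\Lambda/8^q)=\max_s\big(us/2-\Theta(qs^2)\big)=\Theta(u^2/q)$.
\end{proof}

By Eq.~\eqref{eq:d3} and Theorem~\ref{thm:layer}, gates beyond the first $q/2$ save at most a constant factor.

\subsection{Lower bound with fixed connectivity}

Fix a graph on the $q$ qubits. A \emph{depth-$D$ measurement} applies $D$ layers of two-qubit gates along edges of the graph, with single-qubit gates free and no ancillas, and then measures in the standard basis.

\begin{theorem}\label{thm:depth}
Suppose that every ball of radius $4D$ in the graph has at most $\ell$ vertices. For $\eps\le\eps_0$, adaptive tomography with depth-$D$ measurements requires
\[
\Omega\Big(8^q\big(1+4^{-\ell}/2\big)^{q/\ell}\big/\eps^2\Big)
\]
samples. Hence the rate $O(8^q/\eps^2)$ requires depth $\Omega(\log q)$ on a line, depth $\Omega((\log q)^{1/k})$ on a grid of fixed dimension $k$, and depth $\Omega(\log\log q)$ on any graph of bounded degree.
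\end{theorem}

\begin{proof}
Greedily choose at least $q/\ell$ vertices at pairwise distance greater than $4D$. For each chosen vertex $i$, let $B_i$ be the ball of radius $D$ around it, and put $\pi_i=4^{-|B_i|}$. Let $\mathcal E_i$ be the event that a Pauli operator acts as the identity on $B_i$. Under the uniform distribution these events are independent, with probabilities $\pi_i$.

Let $\psi$ be the state $U^\dag\ket y$, where $U$ is a depth-$D$ circuit. It is an eigenstate of $U^\dag Z_iU$, which is a traceless reflection supported on $B_i$. So $\psi_{B_i}$ has rank at most $2^{|B_i|-1}$, and Eq.~\eqref{eq:purity} gives $\nu_\psi(\mathcal E_i)\ge2\pi_i$. The light cones of the sets $B_i$ are disjoint, so the reduced state on any union of them is a product. By Eq.~\eqref{eq:purity} again, the events $\mathcal E_i$ are independent under $\nu_\psi$.

Apply Lemma~\ref{lem:dual} with $\omega_P=4^{-N(P)}$, where $N(P)$ is the number of events $\mathcal E_i$ that hold for $P$. This gives
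\[
1+V\ge8^q\prod_i\frac{(1-\pi_i/2)^2}{1-3\pi_i/2}\ge8^q\prod_i(1+\pi_i/2).
\]
The bound now follows from Corollary~\ref{cor:pauli}. It shows that the optimal rate requires $\ell=\Omega(\log q)$, which gives the stated depths.
\end{proof}

On a line, this matches the depth achieved by Cho and Kim~\cite{CK25}.

\section{Sets of measurements without symmetry}\label{sec:general}

Without symmetry, the hardest state need not be maximally mixed, and the best measurement may depend on the state. We show that adaptivity still does not help in the worst case once $\eps$ is small enough.

\subsection{Sample complexity at high accuracy}

Let $\cM$ be arbitrary. We regard a finite mixture $\mu$ of its elements as a single measurement $(M_y)_y$, whose outcome includes the choice that was made. For positive definite states $\rho$ and $\sigma$, define the Fisher information $J_{\mu,\rho}$ on $\Hz$, and a map $R_\sigma$ on Hermitian matrices, by
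\[
\ip X{J_{\mu,\rho}X}=\sum_y\frac{\Tr(M_yX)^2}{\Tr(M_y\rho)},\qquad R_\sigma(X)=\frac{\sigma X+X\sigma}2 .
\]
A Hermitian unitary $O$ has $\ip O{R_\sigma O}=1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bures}
\norm X_1^2\le\ip X{R_\sigma^{-1}X}.
\end{equation}
When $J_{\mu,\rho}$ is invertible, we extend its inverse by zero on multiples of $I$. Define
\[
\Phi(\mu,\sigma,\rho)\coloneqq\Tr\big(R_\sigma^{-1}J_{\mu,\rho}^{-1}\big),\qquad\Gamma(\cM)\coloneqq\inf_{\mu,\sigma}\ \max_{\rho\succeq I/(2d)}\Phi(\mu,\sigma,\rho).
\]
The key point is that a single state is hard for all mixtures at once.

\begin{lemma}\label{lem:saddle}
There is a state $\rho\succeq I/(2d)$ with the following property. For every $\mu$ with $J_{\mu,\rho}$ invertible, the centered Gaussian matrix $\Xi\in\Hz$ with covariance $J_{\mu,\rho}^{-1}$ satisfies $\Pr\big[\norm\Xi_1\le c\sqrt{\Gamma(\cM)}\,\big]\le1/2$.
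\end{lemma}

\begin{proof}
The map $J_{\mu,\rho}$ is linear in $\mu$, and $R_\sigma$ is linear in $\sigma$. By Fact~\ref{fact:ando}, $\Phi$ is jointly convex in $(\mu,\sigma)$. For $v\in\Hz$ we have
\[
\ip v{J_{\mu,\rho}^{-1}v}=\min\Big\{\Var_\rho f(y):\ \sum_yf(y)M_y=v\Big\}.
\]
Indeed, the Cram\'er--Rao inequality gives one direction, and equality holds when $f(y)$ is $\Tr(M_yJ_{\mu,\rho}^{-1}v)/\Tr(M_y\rho)$ plus a suitable constant. Each variance is concave in $\rho$, so $\Phi$ is concave in $\rho$. It is also continuous in $\rho$, which ranges over a compact convex set. By the minimax theorem~\cite{Fan53}, some $\rho$ satisfies $\Phi(\mu,\sigma,\rho)\ge\Gamma$ for all $\mu$ and $\sigma$.

Write $\Xi=\sum_kg_kx_k$, and take the decomposition $x_k=a_k+b_k$ of Fact~\ref{fact:nck}. Put
\[
S_1=\Big(\sum_ka_k^\dag a_k\Big)^{1/2},\quad S_2=\Big(\sum_kb_kb_k^\dag\Big)^{1/2},\quad s=\Tr(S_1+S_2),\quad\sigma=\frac{S_1+S_2+sI/d}{2s}.
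\]
In an eigenbasis of $\sigma$ we have $\ip x{R_\sigma^{-1}x}=\sum_{i,j}2|x_{ij}|^2/(\sigma_i+\sigma_j)$. Since $S_1,S_2\preceq2s\sigma$,
\[
\Gamma\le\sum_k\ip{x_k}{R_\sigma^{-1}x_k}\le4\Tr(S_1^2\sigma^{-1})+4\Tr(S_2^2\sigma^{-1})\le8s^2\le C\big(\E\norm\Xi_1\big)^2 .
\]
The mean and the median of any norm of a centered Gaussian vector agree up to a universal factor. This completes the proof.
\end{proof}

\begin{theorem}\label{thm:general}
For every dimension $d$ and every set $\cM$ of measurements,
\[
c\,\Gamma(\cM)\le\liminf_{\eps\to0}\eps^2\nad(\cM,\eps)\le\limsup_{\eps\to0}\eps^2\nna(\cM,\eps)\le C\,\Gamma(\cM).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Choose $\mu$ and $\sigma$ with $\max_\rho\Phi\le2\Gamma$. Measure every copy of the unknown state $\tau$ with $\mu$. A number of outcomes that does not depend on $\eps$ yields a state $\tau'$ with $\norm{\tau-\tau'}\le1/d$, with probability at least $0.9$. In that case $\rho=(\tau'+I/d)/2$ satisfies $\tau\preceq2\rho$.

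For each of $n$ further outcomes, record $\rho+J_{\mu,\rho}^{-1}(M_y^0)/\Tr(M_y\rho)$, where $M_y^0$ is the traceless part of $M_y$. This has mean $\tau$ and covariance at most $2J_{\mu,\rho}^{-1}$. By Eq.~\eqref{eq:bures}, the average $\hat\tau$ satisfies $\E\norm{\hat\tau-\tau}_1^2\le4\Gamma/n$. So $n=\lceil20\Gamma/\eps^2\rceil$ suffices. Only the post-processing depends on $\tau'$, so the learner is nonadaptive.

\emph{Lower bound.} Let $c_1$ be a small constant. Suppose that adaptive learners succeed with $n=\lfloor c_1\Gamma/\eps^2\rfloor$ samples along a sequence $\eps\to0$. Take $\rho$ from Lemma~\ref{lem:saddle}. For fixed $\theta\in\Hz$ and large $n$, let $Q_\theta$ be the law of the transcript on the state $\rho+\theta/\sqrt n$.

If the $i$th observed operator is $M_y$, put $s_i=M_y^0/\Tr(M_y\rho)$. Under $Q_0$ these are martingale differences with $\norm{s_i}_\rF\le2d$. The average of their conditional covariances is $\bar J=J_{\bar\mu,\rho}$, where $\bar\mu$ is the uniform mixture of the measurements performed. Put $S=n^{-1/2}\sum_is_i$, and compare
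\[
L_\theta\coloneqq\frac{\mathrm dQ_\theta}{\mathrm dQ_0}=\prod_i\Big(1+\frac{\ip{s_i}\theta}{\sqrt n}\Big),\qquad\tilde L_\theta\coloneqq\exp\Big(\ip S\theta-\tfrac12\ip\theta{\bar J\theta}\Big).
\]
Under $Q_0$, the quantity $n^{-1}\sum_i\ip{s_i}\theta^2-\ip\theta{\bar J\theta}$ has mean zero and variance $O_{d,\theta}(1/n)$. By Taylor expansion, $\ln L_\theta-\ln\tilde L_\theta\to0$ in probability. Since $0\le L_\theta,\tilde L_\theta\le e^{\ip S\theta}$, Azuma's inequality bounds their second moments by $\exp(8d^2\norm\theta_\rF^2)$. Hence
\begin{equation}\label{eq:lan}
\E_{Q_0}|L_\theta-\tilde L_\theta|\to0 .
\end{equation}

Fix a mixture $\mu_0$ with $J_0=J_{\mu_0,\rho}$ invertible, and let $\pi$ be the centered Gaussian measure with covariance $J_0^{-1}$. Choose a ball $\mathcal B$ with $\pi(\mathcal B)\ge0.9$. We have $Q_0(\norm S_\rF>T)\le4d^2/T^2$. By the second moment bound and the Cauchy--Schwarz inequality, we can fix $T$ so that $Q_\theta(\norm S_\rF>T)\le0.01$ for all $\theta\in\mathcal B$ and all large $n$.

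Let $\mathcal S_\theta$ be the event that $\norm S_\rF\le T$ and $\norm{\sqrt n(\hat\rho-\rho)-\theta}_1\le\sqrt{c_1\Gamma}$. Then $Q_\theta(\mathcal S_\theta)\ge0.65$ for $\theta\in\mathcal B$. By Eq.~\eqref{eq:lan} and Fatou's lemma,
\begin{equation}\label{eq:succ}
\liminf\ \E_{Q_0}\int\mathbf 1_{\mathcal S_\theta}\tilde L_\theta\,\mathrm d\pi(\theta)\ge0.9\cdot0.65>\tfrac12 .
\end{equation}
On the other hand, fix a transcript. The measure $\tilde L_\theta\,\mathrm d\pi(\theta)$ is a multiple of a Gaussian with inverse covariance $\bar J+J_0=2J_{(\bar\mu+\mu_0)/2,\rho}$. If $c_1$ is small enough, Lemma~\ref{lem:saddle} and Anderson's inequality show that every trace-norm ball of radius $\sqrt{c_1\Gamma}$ carries at most half of its mass. The expectation in Eq.~\eqref{eq:succ} is therefore at most
\[
\frac12\int\E_{Q_0}\big[\mathbf 1_{\norm S_\rF\le T}\,\tilde L_\theta\big]\,\mathrm d\pi(\theta).
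\]
The integrand is at most $1+o(1)$ by Eq.~\eqref{eq:lan}, and it is dominated by the integrable function $e^{T\norm\theta_\rF}$. So this expression is at most $1/2+o(1)$, a contradiction.
\end{proof}

\subsection{An advantage for adaptivity at constant accuracy}

\begin{proposition}
For every $d\ge2$ and $\eps\in(0,1/2)$ there is a set $\cM$ with $\nna(\cM,\eps)\ge c\,\eps^6d\cdot\nad(\cM,\eps)$.
\end{proposition}

\begin{proof}
Write $\rho=\left(\begin{smallmatrix}a&v^\dag\\ v&B\end{smallmatrix}\right)$ with respect to $\mathbb C\ket0\oplus\mathbb C^{d-1}$. Let $\cM$ consist of all block-diagonal measurements, together with the measurements
\[
\tfrac12\big(I\pm\eta(\ket0\bra u+\ket u\bra0)\big)
\]
for unit vectors $u\in\mathbb C^{d-1}$. Here $\eta\le1/2$ is a parameter.

An adaptive learner first estimates $a$ and $B$ to trace-norm error $\eps^2/100$. The cost of this step does not depend on $\eta$. Let $\Pi$ project onto the eigenvectors of the estimate of $B$ whose eigenvalues exceed $\eps^2/50$. Its rank is $k\le100/\eps^2$. Since $vv^\dag\preceq B$, we have $\norm{(I-\Pi)v}^2\le3\eps^2/100$. It remains to estimate $\Pi v$ to error $\eps/4$. Measuring its $2k$ real coordinates separately takes $O(k^2/(\eta\eps)^2)$ samples. So $\nad=O(\eta^{-2}\eps^{-6})$ when $\eta$ is small enough.

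Now consider a nonadaptive learner with $n$ samples. There is a unit vector $\xi\in\mathbb C^{d-1}$ for which the expected sum of $|\langle u|\xi\rangle|^2$, over the vectors $u$ that it uses, is at most $n/(d-1)$. The orthogonal states $(\ket0\pm\ket\xi)/\sqrt2$ have the same diagonal blocks. Their transcripts thus have KL-divergence $O(\eta^2n/d)$, and so $\nna=\Omega(d/\eta^2)$.
\end{proof}

\section{Open problems}

Our results make no assumption on the rank. What is the trade-off between gates and samples for states of rank $r$? The maximally mixed state is then no longer a hard instance, and we do not know an analogue of Theorem~\ref{thm:main}. It would also be interesting to characterize the sample complexity of restricted \emph{joint} measurements, whose outcome probabilities are not linear in the state. The constants in Theorem~\ref{thm:gates} are large, and we have not tried to optimize them. Finally, how large can the advantage of adaptivity be at constant accuracy, for sets without symmetry?

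\appendix

\section{The matching measurement with any number of pairs}\label{app:sum}

Here we prove Lemma~\ref{lem:sum}. By Eq.~\eqref{eq:pP}, $1+\Tr F^{-1}=\sum_wB_w^2/A_w$, so we must bound this sum. If $q\le33$, take $g'=0$; the sum is then $10^q=O(1)$. Otherwise we set aside $32$ unpaired qubits, which serve to smooth out parity effects. Put
\[
q'=q-32,\qquad g'=\min\{g,\lfloor q'/2\rfloor\},\qquad u'=q'-2g',\qquad\Lambda'=\Lambda(q',g').
\]
We have $g'\le g$ and $u'\le q-2g+1$. On $[1,3]$, the functions in Eq.~\eqref{eq:f} satisfy $1\le f_1\le10$ and $f_2\ge1$. Hence $\Lambda'\le10\Lambda(q,g)$, and it suffices to bound the sum by $C\Lambda'$.

Define
\[
a(z)=\sum_ka_kz^k=(1+z)^{u'}(1+3z^2)^{g'},\qquad b(t)=(1+3t)^{q'}.
\]
For $g'$ pairs, the generating functions in Eq.~\eqref{eq:AB} are $A(z)=a(z)(1+z)^{32}$ and $B(t)=b(t)(1+3t)^{32}$.

\paragraph{The exponential rate.}
For $z>0$, let $S_z$ take the value $k$ with probability $a_kz^k/a(z)$. It is distributed as the independent sum $\Bin(u',\alpha)+2\Bin(g',\beta)$, where
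\[
\alpha=\frac z{1+z},\qquad\beta=\frac{3z^2}{1+3z^2}.
\]
For real $m\in(0,q')$, put $x=m/q'$ and $\xi=x(1-x)$. Define $z=z(m)$ by $\E S_z=m$, and define $t=t(m)$ by $3t/(1+3t)=x$. Let
\[
\varphi(m)\coloneqq\ln\frac{\big(b(t)\,t^{-m}\big)^2}{a(z)\,z^{-m}} .
\]
The numerator is stationary in $t$ and the denominator is stationary in $z$. Therefore
\[
\varphi'(m)=\ln z-2\ln t,\qquad\varphi''(m)=\frac1{\Var S_z}-\frac2{q'\xi}.
\]
With $\vartheta=u'/q'$ we have $x=\vartheta\alpha+(1-\vartheta)\beta$, and
\begin{align*}
\Var(S_z)/q'&=\vartheta\alpha(1-\alpha)+2(1-\vartheta)\beta(1-\beta),\\
\xi&=\vartheta\alpha(1-\alpha)+(1-\vartheta)\beta(1-\beta)+\vartheta(1-\vartheta)(\beta-\alpha)^2 .
\end{align*}
The inequalities $(3z-1)^2\le3(1+3z^2)$ and $2\sqrt3\,z\le1+3z^2$ give
\[
\frac{(\beta-\alpha)^2}{\alpha(1-\alpha)}=\frac{z(3z-1)^2}{(1+3z^2)^2}\le\frac{\sqrt3}2<\frac78 .
\]
So $q'\xi\le\frac{15}8\Var S_z$, and $\varphi''\le-1/(8q'\xi)\le-1/(2q')$.

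The difference $\E S_{t^2}-3tq'/(1+3t)$ is at most $0$ at $t=1$ and at least $0$ at $t=3$. It thus vanishes at some $t_*\in[1,3]$. The point $m_*=3t_*q'/(1+3t_*)$ lies in $[0.75q',0.9q']$, and $z(m_*)=t_*^2$. Hence $\varphi'(m_*)=0$ and $e^{\varphi(m_*)}=b(t_*)^2/a(t_*^2)\le\Lambda'$. We conclude that
\begin{equation}\label{eq:gauss}
e^{\varphi(m)}\le\Lambda'\exp\big(-(m-m_*)^2/(4q')\big).
\end{equation}

\paragraph{The prefactors.}
Let $m\in\{1,\dots,q'-1\}$ and $w=m+16$. We have $(1+3t)^2/t=3/\xi$, and no value of $\Bin(q,x)$ has probability above $C/\sqrt{q\xi}$. So
\[
B_w=B(t)\,t^{-w}\Pr[\Bin(q,x)=w]\le C\xi^{-17}q^{-1/2}\,b(t)\,t^{-m}.
\]

Next we claim that $\Pr[|S_z-m|\le16]\ge q^{-1/2}$. Let $s^2=\Var S_z$, which is at most $q$. If $s<8$, the claim follows from Chebyshev's inequality. Suppose that $s\ge8$. The variable $S_z$ is a sum of independent terms, each within $2$ of its mean. By the Berry--Esseen theorem, its distribution function is within $2/s$ of the corresponding Gaussian one. Hence $\Pr[|S_z-m|\le8]\ge0.68\cdot8/s-4/s\ge1/s$, which proves the claim.

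Since $x$ lies between $\alpha$ and $\beta$, we have $x/3\le z\le1/(1-x)$. It follows that
\[
A_w\ge\sum_{|k-m|\le16}a_k\ge(\xi/3)^{16}q^{-1/2}\,a(z)\,z^{-m}.
\]
Combining the two estimates with Eq.~\eqref{eq:gauss} gives
\[
\frac{B_w^2}{A_w}\le C\Lambda'\,\xi^{-50}q^{-1/2}\exp\big(-(m-m_*)^2/(4q')\big).
\]
For $x\in[0.5,0.95]$, the factor $\xi^{-50}$ is bounded, and these terms sum to $O(\Lambda')$. For the other values of $m$ we have $\xi\ge1/(2q')$ and $|m-m_*|\ge q'/20$. These terms sum to at most $\Lambda'\operatorname{poly}(q)\,e^{-q'/1600}=O(\Lambda')$.

\paragraph{The extreme weights.}
If $w\le16$, then $A_w\ge1$ and $B_w\le(3q)^{16}$, while $\Lambda'\ge8^{q'}$. If $w\ge q-16$, then $A_w\ge3^{g'}$ and $B_w\le q^{16}3^q$, so that $B_w^2/A_w\le\operatorname{poly}(q)\,9^{u'}27^{g'}$. Taking $t=3$ in Eq.~\eqref{eq:f} gives $\Lambda'\ge10^{u'}40^{g'}$, so these terms are at most $\operatorname{poly}(q)\,0.9^{q'}\Lambda'$. Both groups of terms contribute $O(\Lambda')$, which completes the proof of Lemma~\ref{lem:sum}.\qed

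\end{document}
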